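# Curve Shortening Selects the Final Formation of a Large, Stretched, Directed Ring of Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distance-based formation control on a directed ring, each robot sees only its successor and tries to keep a prescribed distance from it. For three robots the distances determine the final shape. For more robots they leave a continuum of polygons, and this paper asks which one is selected. We consider $n$ robots that start along a smooth closed curve, with links of comparable length that are all too long by a fixed margin. Their speeds are increasing, strongly convex functions of the link lengths with common bounds, as for the standard quartic potential. We show that, up to a relative error $O(n^{-\alpha})$ with $\alpha>0$, the polygon follows the curve shortening flow and stops where its length equals the sum of the prescribed distances. The flow is assumed to stay smooth and embedded past that length, which is automatic for simple planar curves. Within this class the limiting shape is independent of the initial spacing, the gains, the potentials, and the individual distances. For the undirected ring the statement is false.

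## I. Introduction

A distance-based formation controller tells each robot how far to stay from the robots it sees. If the target formation is rigid, these distances locally fix its shape, and the question is whether the robots get there.

For rigid formations, local convergence of the gradient law is known for undirected graphs [1], and a test for directed graphs is given in [2]. The directed ring of three robots is understood globally: every non-collinear initial condition leads to the target triangle [3], [4], [5]. Dörfler and Francis [5] analyze this example through the sum of the robots' potentials and the behaviour of the vector field in tubular neighbourhoods. Work on flexible formations has concentrated on the stability of the set of target shapes [6], [7], and in [7] a particular shape is selected by adding terms to the control law.

The law of [5] makes sense on a ring of any size, and its Lyapunov function still decreases. For $n>3$, however, the distances no longer determine the shape. *Which polygon does the unmodified law choose?* We know of no earlier treatment of this question, and the present paper answers it for large stretched rings. Suppose the robots start along a smooth simple closed curve in the plane, with links of comparable length that are all too long by a fixed margin, and use speed laws from a convex class containing that of [5]. Then the final polygon is asymptotically obtained by moving the initial curve with its curvature until its length equals the sum of the prescribed distances. The robots may be unevenly spaced, and each may have its own distance, gain, and potential. The same holds in any dimension as long as the flow stays smooth and embedded.

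Analogies between moving polygons and curve shortening are not new. Linear schemes shrink polygons to elliptical points [8], [9], and uneven spacing can make a simple polygon cross itself [9]. Convergent numerical schemes such as [10] compute a curvature from both neighbours of a vertex. Gekhtman [11] observed that simulations of unit-speed cyclic pursuit resemble curve shortening, and shapes in cyclic pursuit are also studied in [12]. Here no robot can measure a curvature, yet the exact geometric flow emerges from uneven data, with an error bound valid for all time.

The proof shows first that the ring equalizes its speeds, a discrete relative of the decay of periodic solutions of convex conservation laws [13]. It then compares the polygon with the flow in a moving tubular neighbourhood. The use of the squared distance comes from [14], and the comparison of tangent vectors from the relative entropy methods of [15], [16]. To accommodate unequal robots, we compare each robot with the flow at a slightly different time.

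Section II states the problem and proves that the speeds equalize. Section III derives a tracking theorem, which Section IV uses to identify the final formation. Section V concludes.

## II. The Formation Control Problem for a Ring of Robots

### A. The Setup and the Control Law

Consider $n$ robots with positions $z_i\in\mathbb R^m$, $m\ge2$, and indices modulo $n$. For a cyclic sequence $a=(a_i)$ of numbers or vectors we write
$$\Delta a_i=a_{i+1}-a_i,\qquad \|a\|^2=\sum_i|a_i|^2,\qquad \|a\|_\infty=\max_i|a_i|.$$
Robot $i$ senses the *link* $e_i=\Delta z_i$, with length $r_i=|e_i|$ and direction $\tau_i=e_i/r_i$. It has a target distance $d_i$ and a potential $W_i(r_i)$ with $W_i(d_i)=0$. With $\varphi_i=W_i'$, gradient descent of its own potential gives
$$\dot z_i=u_i=v_i\tau_i,\qquad v_i=\varphi_i(r_i).\tag{1}$$
The standard choice is $W_i(r)=\frac{k_i}{4}(r^2-d_i^2)^2$. For $n=3$, $m=2$, and $k_i=1$ this is the system of [5].

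The link dynamics are $\dot e_i=\Delta u_i$. As in [5], the function $V=\sum_iW_i(r_i)$ does not increase:
$$\dot V=\sum_iu_i\cdot\Delta u_i=-\tfrac12\|\Delta u\|^2.\tag{2}$$
With $s_i=\frac12v_{i+1}|\Delta\tau_i|^2$, the link dynamics have the polar form
$$\dot r_i=v_{i+1}\,\tau_i\cdot\tau_{i+1}-v_i=\Delta v_i-s_i,\qquad r_i\dot\tau_i=v_{i+1}\Delta\tau_i+s_i\tau_i.\tag{3}$$
The perimeter $L=\sum_ir_i$ therefore satisfies $\dot L=-S$, where $S=\sum_is_i$.

The links will have length of order one, so the ring has size of order $n$. We denote by $P(t)$ the rescaled closed polygon with vertices $x_i=z_i/n$, and by $d_H$ the Hausdorff distance.

### B. Curve Shortening and Standing Assumptions

A family of closed curves $\gamma_\sigma\subset\mathbb R^m$ is a *curve shortening flow* if its velocity with respect to $\sigma$ is its curvature vector $\kappa$. Its length $\ell(\sigma)$ satisfies $\ell'=-\oint|\kappa|^2<0$. We fix $M\ge1$ and assume the following throughout.

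**(A1)** The flow $\gamma_\sigma$ is smooth and embedded for $0\le\sigma\le\sigma^\dagger$. A time $\sigma_*\in(0,\sigma^\dagger)$ is given, and $\ell_*=\ell(\sigma_*)$.

**(A2)** The distances satisfy $M^{-1}\le d_i\le M$ and $\sum_id_i=n\ell_*$. Each $\varphi_i$ is $C^2$, vanishes at $d_i$, and satisfies
$$M^{-1}\le\varphi_i'(r),\ \varphi_i''(r)\le M(1+r)^M\qquad\text{for }r\ge\tfrac34d_i.$$

**(A3)** There are points $p_1,\dots,p_n$ in cyclic order on $\gamma_0$, dividing it into arcs of length at most $M/n$, with $|z_i(0)-np_i|\le n^{-1/2}$. Moreover, $r_i(0)\ge d_i+M^{-1}$ for all $i$.

The standard potentials satisfy the bounds in (A2), for a suitable $M$, whenever the $k_i$ and $d_i$ lie in a fixed compact subset of $(0,\infty)$. No regularity in the index $i$ is assumed. The curves are oriented by the order of the $p_i$.

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $M$ and the data in (A1). They may change from line to line, and $n$ is always large in terms of the same data. We repeatedly use that a maximum of finitely many Lipschitz functions has, almost everywhere, the derivative of a maximizing function.

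### C. A Preliminary Result on the Robots' Speeds

**Lemma II.1.** *As long as all $r_i\ge\frac34d_i$, the maximal speed $\|v\|_\infty$ is nonincreasing, and*
$$|r_i-d_i|\le M|v_i|\le C,\qquad c\|u\|^2\le V\le C\|u\|^2.\tag{4}$$

*Proof.* By (3), $\dot v_i=\varphi_i'(r_i)(v_{i+1}\tau_i\cdot\tau_{i+1}-v_i)$. Hence $v_i\dot v_i\le0$ at an index maximizing $|v_i|$. Since $\|v(0)\|_\infty\le C$, the bounds follow from (A2). ∎

Suppose now that all $r_i>d_i$, and let $g_i$ be the inverse of $\varphi_i$ on $[d_i,\infty)$. There is a unique speed $\bar v\in(0,\|v\|_\infty]$ with $\sum_ig_i(\bar v)=L$. Put
$$\bar r_i=g_i(\bar v),\qquad \delta_i=r_i-\bar r_i,\qquad q_i=\frac{g_i'(\bar v)}{\sum_jg_j'(\bar v)}.$$
Thus the $\bar r_i$ are the link lengths of a ring with the same perimeter and equal speeds. We have $\sum_i\delta_i=0$, $|v_i-\bar v|\le C|\delta_i|$, and $c/n\le q_i\le C/n$. Differentiation gives
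$$\dot{\bar r}_i=-q_iS,\qquad \dot q_i=O(S/n^2).\tag{5}$$

**Theorem II.1.** *If all $r_i>d_i$ on $[0,t']$, then*
$$\int_0^{t'}S\,dt\le Cn,\qquad\int_0^{t'}\|\delta\|^2\,dt\le Cn^2.$$

*Proof.* The first bound follows from $\dot L=-S$ and $L(0)\le Cn$. Note also that every $s_i\ge0$.

For the second, let $y_i=\sum_{1\le j<i}\delta_j$ for $1\le i\le n$. Then $\Delta y_i=\delta_i$ cyclically and $|y_i|\le Cn$. By (3) and (5), $\dot y_i=v_i-v_1+O(S)$. Consider
$$G=\max_iy_i-\sum_iq_iy_i\in[0,Cn].$$
At a maximizing index we have $\delta_i\le0$, and so $v_i\le\bar v$. Therefore
$$\dot G\le-\sum_iq_i(v_i-\bar v)+CS.$$
Convexity gives $v_i-\bar v\ge\delta_i/g_i'(\bar v)+\delta_i^2/(2M)$. The linear terms cancel in the weighted sum, because $\sum_i\delta_i=0$. Hence $\dot G\le-c\|\delta\|^2/n+CS$, and integration completes the proof. ∎

The shape of the ring will change over times of order $n^2$. By Theorem II.1, the mean square of the $\delta_i$ over such a period is only $O(1/n)$.

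## III. A Curve Tracking Theorem

### A. The Notion of Excess

For $x$ near $\gamma_\sigma$, let $\pi(x,\sigma)$ be the nearest point of $\gamma_\sigma$. Let $\xi$ and $\kappa$ be the unit tangent and the curvature vector at that point, and put $w=x-\pi$ and $\eta=\frac12|w|^2$. Choose $\rho\in(0,\frac14)$ such that:

- these functions are smooth, and $|w\cdot\kappa|\le\frac12$, on the *tube* of all $(x,\sigma)$ with $\operatorname{dist}(x,\gamma_\sigma)\le2\rho$ and $0\le\sigma\le\sigma^\dagger$;
- the orthogonal projection of each $\gamma_\sigma$ onto each hyperplane has diameter at least $5\rho$.

The second condition can be met by compactness, since no embedded closed curve lies in a line.

Differentiating $w\cdot\xi=0$ shows that the arclength coordinate of $\pi$ has differential $\xi\cdot dx/(1-w\cdot\kappa)$. Writing $D$ for derivatives in $x$, we obtain
$$\nabla\eta=w,\qquad D^2\eta=Dw=I-\frac{\xi\xi^T}{1-w\cdot\kappa},\qquad\partial_\sigma\eta=-w\cdot\kappa.\tag{6}$$
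Let $\tau$ be a unit vector and $\omega=\tau-\xi$, so that $\tau\cdot\omega=-\xi\cdot\omega=\frac12|\omega|^2$. By (6),
$$D^2\eta(\tau,\tau)-\partial_\sigma\eta\ge-\frac{(w\cdot\kappa)^2}{1-w\cdot\kappa}\ge-C|w|^2.\tag{7}$$
Under curve shortening the unit tangent $T$ obeys $\partial_\sigma T=T''+|\kappa|^2T$, with primes denoting arclength derivatives. Since $\xi$ is constant in normal directions, on the curve we have $D^2\xi(\xi,\xi)=T''$ and $\partial_\sigma\xi=\partial_\sigma T$. In the tube it follows that $D^2\xi(\tau,\tau)-\partial_\sigma\xi=-|\kappa|^2\xi+O(|w|+|\omega|)$, and hence
$$\bigl|\omega\cdot\bigl(D^2\xi(\tau,\tau)-\partial_\sigma\xi\bigr)\bigr|\le C(|w|^2+|\omega|^2).\tag{8}$$

We say that $P$ *follows* $\gamma_\sigma$ if it lies within distance $2\rho$ of $\gamma_\sigma$ and its projection to $\gamma_\sigma$ has degree one. Its *excess* is then
$$\mathcal E_\sigma=\frac12\sum_ir_i\Bigl(|w(x_i,\sigma)|^2+|\tau_i-\xi(x_i,\sigma)|^2\Bigr).\tag{9}$$

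**Lemma III.1.** *Suppose that $P$ follows $\gamma_\sigma$ and $c\le r_i\le C$ for all $i$. Then*
$$d_H(P,\gamma_\sigma)+|L/n-\ell(\sigma)|\le C\sqrt{(1+\mathcal E_\sigma)/n},\qquad\|u\|\le Cn\|\Delta u\|.$$

*Proof.* Write $w_i,\omega_i$ for the two vectors in (9). By (6), $Dw\,\tau_i=O(|w_i|+|\omega_i|)$ at $x_i$. So $w$ varies along the $i$th edge by $O((|w_i|+|\omega_i|)/n+n^{-2})$. Also $\min_i|w_i|\le C\sqrt{\mathcal E_\sigma/n}$. Summing over the edges gives the stated bound for $\max_P|w|$. This bounds $d_H$, because a projection of degree one is onto.

Degree one also gives $\ell(\sigma)=\oint_P\xi\cdot dx/(1-w\cdot\kappa)$. The $i$th edge contributes $\frac{r_i}n(1+O(|w_i|+|\omega_i|+1/n))$, which proves the bound on the length.

Write the mean of the $u_i$ as $\bar u=|\bar u|\hat u$ with a unit vector $\hat u$, and let $\theta_i$ be the angle between $\tau_i$ and $\hat u$. Since $d_H(P,\gamma_\sigma)\le2\rho$, the projection of $P$ onto $\hat u^\perp$ has diameter at least $\rho$. Thus $\sum_ir_i\sin\theta_i\ge\rho n$, and so $\sum_i\sin^2\theta_i\ge cn$. As $u_i$ is parallel to $\tau_i$, we have $|u_i-\bar u|\ge|\bar u|\sin\theta_i$. The Poincaré inequality on the cycle now yields
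$$\|u\|^2=\|u-\bar u\|^2+n|\bar u|^2\le C\|u-\bar u\|^2\le Cn^2\|\Delta u\|^2.\qquad∎$$

### B. Local Clocks

Robots with longer links cut the corners of the curve more strongly. We compensate for this by giving each robot its own flow time $\sigma_i(t)$. While all $r_i>d_i$, put $\mu=\sum_i\bar r_i^2/L$ and define
$$\dot\sigma_1=\frac{\bar v\mu}{2n^2},\qquad\sigma_1(0)=\frac{C_0}n,\qquad\Delta\sigma_i=\frac{\bar r_i(\mu-\bar r_i)}{2n^2}.\tag{10}$$
The increments sum to zero, so the definition is consistent around the ring. We choose the constant $C_0$ such that $|\sigma_i-\sigma_1|\le C_0/n$, which makes every $\sigma_i\ge0$. By (5), $\dot{\bar r}_i$ and $\dot\mu$ are $O(S/n)$. Since $S\le Cn$, it follows that
$$\dot\sigma_i=\frac{\bar v\mu+O(S)}{2n^2}=O(1/n).\tag{11}$$

For a smooth function $\phi$ on the tube, write $\phi_i=\phi(x_i,\sigma_i)$ and
$$R_i[\phi]=v_{i+1}\Delta\phi_i-r_i\dot\phi_i.$$
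We also abbreviate $\hat\delta_i=|\delta_i|+|\delta_{i+1}|$, so that $|\Delta v_i|\le C\hat\delta_i$.

**Lemma III.2.** *Suppose $r_i>d_i$, $\sigma_i\le\sigma^\dagger$, and $\operatorname{dist}(x_i,\gamma_{\sigma_i})\le\rho$ for all $i$ up to the current time. For $\phi\in\{\xi,\eta\}$, with derivatives evaluated at $(x_i,\sigma_i)$,*
$$R_i[\phi]=\frac{r_i\Delta v_i}{n}D\phi\,\tau_i+\frac{v_{i+1}r_i^2}{2n^2}\bigl(D^2\phi(\tau_i,\tau_i)-\partial_\sigma\phi\bigr)+O\Bigl(\frac{\hat\delta_i+S}{n^2}|\partial_\sigma\phi|+\frac1{n^3}\Bigr).$$

*Proof.* Taylor's formula and the chain rule give
$$\Delta\phi_i=\frac{r_i}nD\phi\,\tau_i+\frac{r_i^2}{2n^2}D^2\phi(\tau_i,\tau_i)+\Delta\sigma_i\,\partial_\sigma\phi+O(n^{-3}),\qquad\dot\phi_i=\frac{v_i}nD\phi\,\tau_i+\dot\sigma_i\,\partial_\sigma\phi.$$
By (10) and (11),
$$2n^2(v_{i+1}\Delta\sigma_i-r_i\dot\sigma_i)=-\bar v\bar r_i^2+O(\hat\delta_i+S)=-v_{i+1}r_i^2+O(\hat\delta_i+S).$$
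Substitution proves the claim. ∎

### C. A Curve Tracking Result

**Theorem III.1.** *There is a constant $\beta>0$ such that the solution exists up to $t_1=\beta n^2\log n$ and has the following properties on $[0,t_1]$. All $r_i>d_i$, we have $\sigma_1\le\sigma^\dagger$, the polygon $P$ is simple and follows $\gamma_{\sigma_1}$, and $\mathcal E_{\sigma_1}\le Cn^{1/20}$.*

The proof must exclude even a single sharp corner or stalled robot. For this we first record a way to pass from sums of squares to pointwise bounds. Summing $|a_{j+1}|^2-|a_j|^2$ from a minimizing to a maximizing index gives the discrete Agmon inequality
$$\|a\|_\infty^2\le\|a\|^2/n+2\|a\|\,\|\Delta a\|.\tag{12}$$

**Lemma III.3.** *Let $a(t)$ be Lipschitz on $[0,t']$. Suppose that $\|a\|^2\le B$, that $\int_0^{t'}\|\Delta a\|^2dt\le B$, and that $\frac d{dt}\|a\|_\infty^2\le\lambda$ almost everywhere, with $\lambda>0$. Then*
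$$\|a(t)\|_\infty^2\le\|a(0)\|_\infty^2+B/n+(2B+1)\lambda^{1/3}.$$

*Proof.* Put $\theta=\lambda^{-2/3}$. If $t\le\theta$, integrate the growth bound from $0$. Otherwise there is a time in $[t-\theta,t]$ at which $\|\Delta a\|^2\le B/\theta$. Apply (12) at that time and integrate the growth bound from there. ∎

*Proof of Theorem III.1.* In this proof $w_i$, $\xi_i$, and $\omega_i=\tau_i-\xi_i$ are evaluated with the local clocks. Let
$$E=\frac12\sum_ir_i(|w_i|^2+|\omega_i|^2),\qquad\nu(t)=M^{-2}e^{-Kt/n^2},$$
where $K$ is fixed below. By (A2) and (A3), initially $v_i\ge\nu$, $w_i=O(1/n)$, and $\omega_i=O(n^{-1/2})$. In particular $E(0)\le C$. Let $[0,t']\subset[0,t_1]$ be the maximal interval on which, for all $i$,
$$r_i\ge g_i(\nu/2),\qquad|\omega_i|\le\tfrac12,\qquad|w_i|\le\rho,\qquad\sigma_i\le\sigma^\dagger.\tag{13}$$
The first condition gives $r_i>d_i$ and $v_i\ge\nu/2$. We show that all four inequalities stay strict.

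On $[0,t']$ we have $|\Delta\xi_i|\le C_1/n$, with $C_1$ independent of $K$. Therefore
$$\tfrac12|\Delta\tau_i|^2\le|\Delta\omega_i|^2+C_1^2n^{-2},\qquad\tau_i\cdot\tau_{i+1}\ge0.\tag{14}$$
Let $c_1>0$ be a common lower bound for the $g_i'$ on $[0,1]$, and fix $K=C_1^2/c_1$. The symbol $\Lambda$ will denote bounds of the form $Cn^{C\beta}$, with $C$ independent of $\beta$. For example, $1/\nu\le\Lambda$ and $t_1/n^2\le\Lambda$.

*Step 1: the excess.* By (3),
$$r_i\dot\omega_i=v_{i+1}\Delta\omega_i+s_i\tau_i+R_i[\xi].\tag{15}$$
Taking the inner product with $2\omega_i$ gives
$$r_i\frac d{dt}|\omega_i|^2=v_{i+1}\bigl(|\omega_{i+1}|^2-|\omega_i|^2-|\Delta\omega_i|^2\bigr)+s_i|\omega_i|^2+2\omega_i\cdot R_i[\xi].\tag{16}$$
Using $\dot r_i=\Delta v_i-s_i$, we obtain
$$\frac d{dt}(r_i|\omega_i|^2)=\Delta(v_i|\omega_i|^2)-v_{i+1}|\Delta\omega_i|^2+2\omega_i\cdot R_i[\xi],$$
$$\frac d{dt}(r_i\eta_i)=\Delta(v_i\eta_i)-s_i\eta_i-R_i[\eta].$$
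We sum over the ring, discard $-s_i\eta_i\le0$, and apply Lemma III.2. With (7), (8), and $|\partial_\sigma\eta|\le C|w|$, this gives
$$\dot E+\frac\nu4\|\Delta\omega\|^2\le\frac1n\sum_ir_i\Delta v_i\,h_i+\frac C{n^2}\bigl(E+\|\delta\|^2+nS+1\bigr).\tag{17}$$
Here $h_i=\omega_i\cdot b_i$ with $b_i=D\xi(x_i,\sigma_i)\tau_i-w_i$, and we have used $w_i\cdot\tau_i=w_i\cdot\omega_i$.

The first term on the right is integrated by parts in time. Put
$$A_i=\tfrac12(r_i^2-\bar r_i^2),\qquad J=\frac1n\sum_iA_ih_i,$$
so that $|A_i|\le C|\delta_i|$ and $|J|\le C$. By (3) and (5), $r_i\Delta v_i=\dot A_i+O(s_i+S/n)$. Hence
$$\frac1n\sum_ir_i\Delta v_i\,h_i=\dot J-\frac1n\sum_iA_i\dot h_i+O(S/n).\tag{18}$$
Lemma III.2 shows that
$$|R_i[\xi]|\le C\bigl(\hat\delta_i/n+(1+S)/n^2\bigr)\le C/n.\tag{19}$$
By (14) and (15), $|\dot\omega_i|\le C(|\Delta\omega_i|+n^{-2}+|R_i[\xi]|)$. By (3) and (11), $|\dot b_i|\le C(|\Delta\omega_i|+1/n)$. Together these give
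$$|\dot h_i|\le C\Bigl(|\Delta\omega_i|+\frac{\hat\delta_i+|\omega_i|}n+\frac{1+S}{n^2}\Bigr).$$
We insert this in (18) and use $\frac Cn\|\delta\|\|\Delta\omega\|\le\frac\nu8\|\Delta\omega\|^2+\frac{C}{\nu n^2}\|\delta\|^2$. Then (17) becomes
$$\frac d{dt}(E-J)+\frac\nu8\|\Delta\omega\|^2\le\frac C{n^2}\Bigl(E+\frac{\|\delta\|^2}\nu+nS+1\Bigr).$$
By Theorem II.1, the last three terms contribute at most $\Lambda$ after integration. Gronwall's inequality yields
$$\sup_{[0,t']}E+\int_0^{t'}\|\Delta\omega\|^2dt\le\Lambda.\tag{20}$$

*Step 2: the directions.* At an index maximizing $|\omega_i|$, the right-hand side of (16) is at most $C/n$, by (13), (14), and (19). Lemma III.3 and (20) therefore give
$$\|\omega\|_\infty^2\le\Lambda n^{-1/3},\qquad\text{and hence}\qquad\|\Delta\tau\|_\infty^2\le\Lambda n^{-1/3}.\tag{21}$$

*Step 3: the speeds.* Define the speed deficit and its energy by
$$f_i=(\nu-v_i)_+,\qquad U_i=\int_{r_i}^\infty(\nu-\varphi_i(r))_+\,dr.$$
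Then $f(0)=0$, $f_i\le\nu\le1$, and $cf_i^2\le U_i\le Cf_i^2$. If $f_i>0$, then $v_i=\nu-f_i$ and $v_{i+1}\ge\nu-f_{i+1}$. Since $0\le\tau_i\cdot\tau_{i+1}\le1$, equation (3) gives in this case
$$\dot r_i\ge-\Delta f_i-\tfrac\nu2|\Delta\tau_i|^2.\tag{22}$$
Moreover $(g_i(\nu)-r_i)_+\ge c_1f_i$. By (14) and the choice of $K$,
$$\dot U_i=-f_i\dot r_i+\dot\nu\,(g_i(\nu)-r_i)_+\le f_i\Delta f_i+\nu f_i\Bigl(\tfrac12|\Delta\tau_i|^2-\frac{c_1K}{n^2}\Bigr)\le f_i\Delta f_i+|\Delta\omega_i|^2.$$
Since $\sum_if_i\Delta f_i=-\frac12\|\Delta f\|^2$, estimate (20) implies
$$\sup_{[0,t']}\|f\|^2+\int_0^{t'}\|\Delta f\|^2dt\le\Lambda.$$
At an index with maximal $f_i>0$, (21) and (22) give $\dot f_i=\dot\nu-\varphi_i'(r_i)\dot r_i\le\Lambda n^{-1/3}$. Lemma III.3 now yields $\|f\|_\infty^2\le\Lambda n^{-1/9}$, and so
$$v_i\ge\nu\,(1-\Lambda n^{-1/18}).\tag{23}$$

*Step 4: continuation.* Choose $\beta$ so small that each of the finitely many bounds $\Lambda$ in this proof is at most $Cn^{1/20}$. By (21) and (23), the first two inequalities in (13) are strict.

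Since $|\sigma_i-\sigma_1|\le C_0/n$, the polygon stays within $2\rho$ of $\gamma_{\sigma_1}$. Its projection has degree one initially, and by continuity it keeps that degree. Also $\mathcal E_{\sigma_1}\le2E+C/n\le\Lambda$. Lemma III.1 and $L\ge\sum_id_i$ give
$$|w_i|\le\Lambda n^{-1/2},\qquad\ell(\sigma_1)\ge\ell_*-\Lambda n^{-1/2}.$$
Thus the last two inequalities in (13) are strict as well, and $t'=t_1$.

Finally, $\xi\cdot\tau_i>0$ along the whole $i$th edge. The projection of $P$ therefore moves strictly forward and goes around $\gamma_{\sigma_1}$ exactly once, so $P$ is simple. ∎

## IV. Global Analysis of the Final Formation

### A. The Terminal Phase

The estimates of Section III deteriorate as the speeds tend to zero. After $t_1$ we use an argument that does not need the speeds to be positive.

**Lemma IV.1.** *The solution exists for all time. There is a constant $\alpha\in(0,\frac18]$ such that, with $\varepsilon=n^{-2\alpha}$,*
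$$V(t_1)\le Cn\varepsilon^2,\qquad|\sigma_1(t_1)-\sigma_*|\le C\varepsilon,\qquad|r_i(t)-d_i|\le C\varepsilon\quad(t\ge t_1).$$

*Proof.* By (2), (4), and Lemma III.1,
$$\dot V\le-cV/n^2\tag{24}$$
on $[0,t_1]$. Hence $V(t_1-n^2)\le Cn^{1-c\beta}\le Cn\varepsilon^2$ for $\alpha=\min\{c\beta/4,1/8\}$. By (2) there is a time in $[t_1-n^2,t_1]$ at which $\|\Delta u\|^2\le C\varepsilon^2/n$. At that time (4) and (12) give $\|u\|_\infty\le C\varepsilon$.

By Lemma II.1, the bound $|r_i-d_i|\le C\varepsilon$ then persists as long as all $r_i\ge\frac34d_i$. It prevents any link from reaching that threshold, so the solution exists and satisfies the bound for all later times.

In particular $|L(t_1)/n-\ell_*|\le C\varepsilon$. Theorem III.1 and Lemma III.1 give $|L(t_1)/n-\ell(\sigma_1(t_1))|\le Cn^{-1/4}\le C\varepsilon$. Since $\ell'\le-c$, the bound on $\sigma_1(t_1)$ follows. ∎

The robots may still travel a long way after $t_1$. The next lemma shows that they remain close to one curve.

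**Lemma IV.2.** *For all $t\ge t_1$ the polygon follows $\gamma_{\sigma_*}$, and*
$$d_H(P(t),\gamma_{\sigma_*})\le Cn^{-\alpha},\qquad\int_{t_1}^\infty\|\Delta u\|\,dt\le Cn^{3/2}\varepsilon.$$

*Proof.* By Theorem III.1 and Lemmas III.1 and IV.1, at time $t_1$ the polygon follows $\gamma_{\sigma_*}$ at distance $O(\varepsilon)$, and $\mathcal E_{\sigma_*}\le Cn\varepsilon$. Consider the maximal interval starting at $t_1$ on which it follows $\gamma_{\sigma_*}$. There $\|\Delta u\|\ge c\sqrt V/n$ by Lemma III.1. Together with (2), this gives $\|\Delta u\|\le-Cn\frac d{dt}\sqrt V$ wherever $V>0$, and so
$$\int_{t_1}^t\|\Delta u\|\le Cn\sqrt{V(t_1)}\le Cn^{3/2}\varepsilon.\tag{25}$$

Evaluate $w$, $\xi$, and $\omega_i$ at the fixed flow time $\sigma_*$. Put $\zeta=(1-|w|^2)\xi$, $\zeta_i=\zeta(x_i)$, and $Z=\sum_ie_i\cdot\zeta_i$. Then
$$L-Z=\sum_ir_i\Bigl(|w_i|^2+\tfrac12(1-|w_i|^2)|\omega_i|^2\Bigr),$$
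which lies between $\frac12\mathcal E_{\sigma_*}$ and $2\mathcal E_{\sigma_*}$. Summation by parts gives
$$\dot Z=-\sum_i\Delta u_i\cdot\Delta\zeta_i+\sum_i\Bigl(\frac1ne_i\cdot D\zeta(x_i)u_i-u_i\cdot\Delta\zeta_i\Bigr).$$
Since $u_i$ is parallel to $e_i$, we have $e_i\cdot D\zeta\,u_i=u_i\cdot D\zeta\,e_i$. By Taylor's formula the $i$th term of the second sum is therefore $O(|u_i|/n^2)$. Lemma III.1 yields
$$|\dot Z|\le Cn^{-1/2}\|\Delta u\|+Cn^{-3/2}\|u\|\le Cn^{-1/2}\|\Delta u\|.$$
By (25), $Z$ changes by at most $Cn\varepsilon$. By Lemma IV.1, so does $L$. Hence $\mathcal E_{\sigma_*}\le Cn\varepsilon$, and Lemma III.1 gives $d_H(P,\gamma_{\sigma_*})\le C\sqrt\varepsilon=Cn^{-\alpha}$. The polygon thus never reaches the boundary of the tube, and the interval is $[t_1,\infty)$. ∎

### B. The Selected Polygon

Combining the two phases gives the main result.

**Theorem IV.1.** *Assume (A1)–(A3). There are positive constants $\alpha,\beta,c,C,n_0$, depending only on $M$ and the data in (A1), such that for $n\ge n_0$ the solution of (1) has the following properties.*

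1. *It exists for all time, $V(t)\le Cne^{-ct/n^2}$, and the positions converge to a formation with $r_i=d_i$ for all $i$.*
2. *There is a continuous nondecreasing function $\sigma:[0,\infty)\to[0,\sigma^\dagger]$ such that*
$$d_H(P(t),\gamma_{\sigma(t)})+|L(t)/n-\ell(\sigma(t))|\le Cn^{-\alpha}\qquad\text{for all }t\ge0.$$
*The polygon is simple for $t\le\beta n^2\log n$.*
3. *The final polygon satisfies*
$$d_H\bigl(P(\infty),\gamma_{\sigma_*}\bigr)\le Cn^{-\alpha},$$
*where $\gamma_{\sigma_*}$ is the curve of the flow whose length is $\frac1n\sum_id_i$.*

*Proof.* By Theorem III.1 and Lemma IV.2, the polygon follows a curve of the flow at all times. Hence (24) holds for all $t$. By (4) the velocities decay exponentially, which proves the first claim. For the second, take $\sigma(t)=\sigma_1(\min\{t,t_1\})$. Use Theorem III.1 and Lemma III.1 before $t_1$, and Lemmas IV.1 and IV.2 afterwards. The third claim follows by letting $t\to\infty$ in Lemma IV.2. ∎

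The theorem of Gage, Hamilton, and Grayson [17], [18] states that a smooth simple closed planar curve stays smooth and embedded under curve shortening until it shrinks to a point. After rescaling it converges smoothly to a circle. This has an immediate consequence.

**Corollary IV.1.** *In the plane, (A1) holds for every smooth simple closed curve $\gamma_0$ and every $\ell_*\in(0,\ell(0))$. Given $\gamma_0$ and $\theta>0$, fix a sufficiently small $\ell_*$ and then $M$. Under (A2) and (A3), for all large $n$, the polygon $P(\infty)$ is within Hausdorff distance $\theta\ell_*$ of a circle of circumference $\ell_*$.*

Thus a strongly stretched ring becomes nearly circular, although no angle is measured or prescribed. The flow also determines how far the robots travel.

**Corollary IV.2.** *Under (A1)–(A3), if all robots have the same potential, their mean path length is*
$$\frac1n\sum_i\int_0^\infty|\dot z_i|\,dt=2n^2\int_0^{\sigma_*}\frac{d\sigma}{\ell(\sigma)}+O(n^{2-\alpha}).$$

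*Proof.* On $[0,t_1]$ we now have $\mu=L/n=\ell(\sigma_1)+O(n^{-1/4})$. By (10) and Lemma IV.1, $\int_0^{t_1}\bar v\,dt$ equals the stated expression. The mean speed differs from $\bar v$ by at most $Cn^{-1/2}\|\delta\|$, whose integral over $[0,t_1]$ is $O(n^{3/2}\sqrt{\log n})$ by Theorem II.1. After $t_1$ the mean speed is at most $n^{-1/2}\|u\|\le Cn^{1/2}\|\Delta u\|$, whose integral is $O(n^2\varepsilon)$ by Lemma IV.2. ∎

Three remarks delimit these results.

(i) One-sided sensing is essential. The undirected gradient law $\dot z_i=v_i\tau_i-v_{i-1}\tau_{i-1}$ conserves the centroid of the robots. Let $\gamma_0$ be the unit circle. Place $2n/3$ of the points $x_i$ evenly on its upper half and $n/3$ evenly on its lower half, and use the standard potential with $d_i=k_i=1$. Then (A1)–(A3) hold, and $\gamma_{\sigma_*}$ is the concentric circle of radius $1/(2\pi)$. The centroid of the $x_i$ has height $2/(3\pi)+o(1)$. Hence the undirected ring stays at Hausdorff distance at least $1/(6\pi)-o(1)$ from the curve that the directed ring selects.

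(ii) Convexity of the speed laws is used only in Theorem II.1. The stretching in (A3) gives the dissipation in (17) its sign. We make no claim for speed laws that are not strongly convex, or for rings that start with some links too short.

(iii) The exponent $\alpha$ has not been optimized. Simplicity of the polygon is proved only up to $t_1$, by which time every distance error is $O(n^{-2\alpha})$. The bound on the shape holds for all time.

## V. Conclusion

On a directed ring with more than three robots, the distance constraints leave the final shape open. For large rings stretched along a smooth curve, and for a class of convex speed laws containing the standard one, the dynamics select the shape given by curve shortening, stopped at the prescribed perimeter. This requires the flow to stay smooth and embedded, as it does for simple planar curves. The circulation of the robots equalizes their speeds and averages out their differences. In the limit, only the initial curve and the sum of the prescribed distances influence the final formation.
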